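\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{case}{Case}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\JW}{J^{W}}

\title{Tight Worst-Case Bounds for Whittle Index Based User Association under Random Jamming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a wireless network whose channels are jammed at random, arriving users can be assigned to base stations (BSs) by the Whittle index policy of Chine, Jagtiani, Nalavade and Kasbekar. We ask how far from optimal jamming can drive this policy. Their model is considered, with at least two mini-slots per slot and under their stability condition that each BS can carry the whole arrival stream. Suppose that each channel is jammed in a slot with probability at most $q$, independently across slots, and let $B=1/(1-q)$. We prove that the worst-case ratio of the average cost of the policy to the optimal average cost is of order $B/\ln^2(1+B)$. The constants are absolute: they do not depend on the number of BSs, the holding costs, the rates, the load, or the correlation of jamming across channels. For large $B$, this order is attained by three BSs with equal holding costs, at arbitrarily small load. In that network, given enough mini-slots, jamming one channel more often divides the average delay of the policy by a factor of the same order, which is the largest possible.
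\end{abstract}

\section{Introduction}

A user who arrives in a dense wireless network must be associated with one of several base stations (BSs). The choice affects the delay of that user and of those who arrive later. Jamming makes the choice harder, since a BS with a high average rate may deliver most of it in the few slots in which its channel is clear.

Chine \emph{et al.} \cite{chine} modeled this problem as a restless bandit and proposed sending each user to the BS with the least Whittle index \cite{whittle}. In their simulations, where the jamming probabilities are at most $1/4$, the policy does better than five other heuristics. It is not compared with an optimal policy. Since the jamming probability is chosen by an attacker, it is natural to ask: \emph{if only this probability is limited, how much worse than optimal can the Whittle index policy be?}

We answer this question up to absolute constants. As in \cite{chine}, jamming is independent across slots and the average service rate of every BS exceeds the arrival rate. We assume at least two mini-slots per slot. Let every jamming probability be at most $q$, and let $B=1/(1-q)$, which bounds the mean time between clear slots. Let $\JW$ be the average cost of the Whittle index policy and $J^*$ the optimal average cost. We show that
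\begin{equation}\label{eq:main}
\sup\frac{\JW}{J^*}\asymp\frac{B}{\ln^2(1+B)},
\end{equation}
where the supremum is over all such networks (Theorems \ref{th:upper} and \ref{th:lower}). Thus, for $q$ bounded away from $1$, the policy is a constant-factor approximation for any number of BSs and any holding costs, up to the boundary of the stability condition. As $q\uparrow1$, its loss can grow almost linearly in $B$, even when the objective is simply the average delay. We also show that additional jamming can \emph{reduce} the cost of the policy, and that the largest possible reduction has the same order (Theorem \ref{th:paradox}). The constants in our proofs are large, and we have not tried to optimize them.

The order in \eqref{eq:main} has a short explanation. The index of a BS is computed as though all arrivals were offered to it. If the BS cannot carry them all while jammed, its index grows exponentially with its queue length and reaches order $B$ at about $\ln B$ users. Two such BSs, which together could carry the stream with spare capacity of order $1/\ln B$, therefore divert a fraction of order $1/\ln B$ of the users to a BS at which the wait is of order $B$. Without this diversion, the delay would be of order $\ln B$. Most of the paper is devoted to proving that no network is worse than this one.

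Section \ref{sec:related} reviews related work, and Section \ref{sec:model} gives the model. Section \ref{sec:stab} collects steady-state estimates. Section \ref{sec:dpe} expresses the index as an expected lifetime, and Section \ref{sec:struct} derives its structural properties. Section \ref{sec:any} bounds the cost of an arbitrary policy from below. The upper bound in \eqref{eq:main} is proved in Sections \ref{sec:two} and \ref{sec:upper}. Section \ref{sec:lower} proves the lower bound and studies additional jamming. Section \ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

Restless bandits are surveyed in \cite{review}. Index policies for routing to parallel queues were derived in \cite{ninomora}. General delay costs were treated in \cite{argon}, unreliable servers in \cite{unreliable}, and processor sharing in \cite{borkar}. In \cite{ayesta}, the index of a limited processor sharing server was expressed through stationary distributions, subject to monotonicity conditions. These works establish indexability, compute indices or evaluate the policies numerically. In contrast, we bound the ratio to the optimal cost over a whole class of networks.

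In \cite{weber,verloop}, index policies were shown to be asymptotically optimal as the number of arms grows, under a global attractor condition. Such results do not bound the loss in a given network. In \cite{guha}, constant-factor guarantees were proved for a policy closely related to Whittle's in feedback and monotone bandits. The same paper shows that Whittle's policy can be arbitrarily poor for non-preemptive machine replenishment. Neither result concerns routing to queues. That better resources can worsen performance is known for selfish users in queueing networks \cite{cohen} and wireless networks \cite{dinitz}. Here it occurs under a centralized policy designed to minimize the total cost.

The closest work is \cite{chine}, which builds on the jamming-free association models of \cite{singh,nalavade}. The model, the stability condition, the policy, and the statements of threshold optimality and indexability are from \cite{chine}. To our knowledge, neither bound in \eqref{eq:main} has appeared before. Our proofs use three classical ideas. The marginal cost of a customer is its sojourn time at lowest priority (compare \cite{hassin}). Steady-state moments can be bounded by setting a drift to zero \cite{kingman,eryilmaz}. Survival probabilities of skip-free random walks are given by the ballot theorem \cite{takacs}.

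\section{System Model and Problem Formulation}\label{sec:model}

There are $K\ge2$ BSs, and each slot has $M\ge2$ mini-slots. The arrival indicators $A_n$ are independent Bernoulli variables with mean $p\in(0,1)$. Channel $j$ is jammed in a slot with probability $q_j\in(0,1)$, and is \emph{clear} otherwise. The jamming patterns of different slots are i.i.d.\ and independent of the arrivals. Within a slot, the channels may be arbitrarily dependent.

Give every mini-slot of every BS an independent uniform mark in $[0,1]$, and let $0\le r_j<r_j'\le1$. The capacity $S_n^j$ of BS $j$ in slot $n$ is the number of its marks below $r_j$ if the channel is jammed, and below $r_j'$ if it is clear. The network starts empty, and the number of users at BS $j$ evolves as
\begin{equation}\label{eq:dyn}
X_{n+1}^j=(X_n^j-S_n^j)^++A_n\ind{I_n=j}.
\end{equation}
The selected BS $I_n$ may depend on everything that happened before slot $n$ and on private randomness. With holding costs $C_j>0$, the cost of a policy is
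\[
J=\limsup_{N\to\infty}\frac1N\sum_{n<N}\sum_{j}C_j\E X_n^j,
\]
and $J^*$ is its infimum. When the time index is dropped, we write $X_j,S_j,A,I$. Let
\[
\delta_j=1-q_j,\quad m_j=Mr_j,\quad \mu_j=\E S_j,\quad s_j=\Prob(S_j\ge1),\quad \Theta_j=1+p/\delta_j.
\]
We always assume the stability condition of \cite{chine}:
\begin{equation}\label{eq:stab}
p<\min_j\mu_j.
\end{equation}

In the decoupled problem, a single BS is offered all arrivals and pays a tax $\lambda$ in each slot in which it chooses to reject. Its Whittle index $W_j(x)$ is the tax at which accepting and rejecting are equally good in state $x$. The Whittle index policy selects a BS that attains
\[
\ell=\min_jW_j(X_j),
\]
with any stationary rule for ties.

For $q\in(0,1)$, let $\mathcal N(q)$ be the class of networks described above in which $q_j\le q$ for all $j$. Put $B=1/(1-q)$ and $L=\ln B$, and note that $\Theta_j\le2B$. Our problem is to find the order of $\sup_{\mathcal N(q)}\JW/J^*$. We leave out $M=1$, where the capacity is a Bernoulli variable regardless of jamming.

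We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$. The value of $c$ may change between occurrences. Also, $a\wedge b=\min(a,b)$. The subscript $j$ is omitted in statements about one BS.

\section{Stability Analysis}\label{sec:stab}

Under any policy, $X_n^j$ is at most the length of the queue that accepts every arrival, which has a geometric tail by \eqref{eq:stab}. The empty state can be reached from every state. Hence the Whittle index policy has a unique stationary distribution, and all its moments are finite. Expectations involving $X_j$ or $\ell$ without a time index refer to this distribution. Every polynomially bounded function of the state has zero mean drift under it.

By \emph{thinning} a capacity, we mean lowering its mark thresholds by a common factor. For a binomial variable $N$ and an integer $k\ge0$,
\begin{equation}\label{eq:bin}
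\E[N\wedge k]\ge\tfrac12(\E N\wedge k).
\end{equation}
For $k\ge1$, this follows by thinning until $\E N\le k$ and using $N\wedge k\ge N-N(N-1)/(2k)$.

Let $\hat S$ be $S$ thinned to the mean $p+d:=\mu\wedge(3p/2)$. Let $\hat m$ be its mean in a clear slot, and let $\sigma^2=\Var(\hat S-A)$.

\begin{lemma}\label{lm:mom}
We have $p+\E\hat S^2\lesssim\sigma^2\lesssim p\Theta$ and $(1+\hat m)^2\lesssim\sigma^2\Theta/p$. There is an integer $1\le n_0\lesssim\Theta/p$ such that, for $n\ge n_0$, a sum $\Gamma$ of $n$ independent copies of $\hat S-A-d$ satisfies $\Prob(\Gamma>\sigma\sqrt n)\ge1/10$ and $\Prob(\Gamma<-\sigma\sqrt n)\ge1/10$.
\end{lemma}

\begin{IEEEproof}
Both $\delta\hat m$ and the mean of $\hat S$ in a jammed slot are at most $3p/2$. So $\E\hat S^2\lesssim p+\delta\hat m^2\lesssim p\Theta$ and $\E\hat S^3\lesssim p+\delta\hat m^3$.

If $p\le1/2$, then $\sigma^2\ge\Var A\ge p/2$. If $p>1/2$, then $\E\hat S\in(1/2,3/2]$, while $\Prob(\hat S=1)\le1/2$ because $M\ge2$. In that case $\sigma^2\ge1/8$. Next, if $\hat m\ge3$, then $\sigma^2\ge\delta(\hat m-3/2)^2\ge\delta\hat m^2/4$, and otherwise $\delta\hat m^2\le9p/2$. Thus $p+\delta\hat m^2\lesssim\sigma^2$. Since $1/p+1/\delta=\Theta/p$, the moment bounds follow.

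The third absolute central moment of $\hat S-A$ is $\lesssim(1+\hat m)\sigma^2$. By the Berry--Esseen theorem, the distribution function of $\Gamma/(\sigma\sqrt n)$ is within $c\sqrt{\Theta/(pn)}$ of the standard normal one. A standard normal variable exceeds $1$ with probability greater than $0.15$.
\end{IEEEproof}

Below, $\tilde S$ denotes an integer variable with $0\le\tilde S\le S$ that is determined by the marks and the jamming state of the slot. We write $\tilde d=\E\tilde S-p$ and $v=\E(\tilde S-A)^2$. Note that $v\ge\max(\tilde d,\tilde d^2)$.

\begin{lemma}\label{lm:queue}
For each BS $j$:

(a) If $\tilde d>0$, then $\E X\le1+v/(2\tilde d)$. In particular, $\E X\lesssim1+\sigma^2/d$.

(b) $p\,\E[X^2;I\ne j]\lesssim\sigma^2(1+\E X)$.
\end{lemma}

\begin{IEEEproof}
Let $Y=(X-1)^+$. By \eqref{eq:dyn}, its next value is at most $(Y+\xi)^+$, where $\xi=A\ind{I=j}-\tilde S$. The square of this is at most $(Y+A-\tilde S)^2$, so zero drift gives $2\tilde d\,\E Y\le v$.

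For (b), take $\tilde S=\hat S$. Since $\xi\le1$, Taylor's theorem gives $((Y+\xi)^+)^3\le Y^3+3Y^2\xi+3(Y+1)\xi^2$. Given the state and $I$, the mean of $\xi$ is at most $-p\ind{I\ne j}$, and its second moment is $\lesssim\sigma^2$. Hence $p\,\E[Y^2;I\ne j]\lesssim\sigma^2(1+\E Y)$. Finally, $X^2\le2Y^2+2$ and $p\lesssim\sigma^2$.
\end{IEEEproof}

\section{Dynamic Programming Equation and the Whittle Index}\label{sec:dpe}

The dynamic programming equation (DPE) of the decoupled problem \cite{chine} can be written as
\begin{equation}\label{eq:dpe}
V(y)+\eta=Cy+\E V((y-S)^+)+\min\{h(y),\lambda\},
\end{equation}
where $h(y)=p\,\E[V((y-S)^++1)-V((y-S)^+)]$.

For an integer $x\ge0$, define the \emph{$x$-chain} as follows. In state $y\ge0$, it is killed if $S>y$. Otherwise it moves to $y-S+A\ind{y<x}$. Let $\tau_x(y)$ be its expected lifetime from $y$, counting the slot in which it is killed, and let $T(x)=\tau_x(x)$. Driving the chains by the same variables shows that $\tau_x(y)$ is non-decreasing in $x$ and in $y$.

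\begin{lemma}\label{lm:index}
The Whittle index is $W(x)=pC\,\E\tau_x((x-S)^+)$. It is non-decreasing and unbounded, $W(0)=pC/s$, and
\begin{equation}\label{eq:WT}
W(x)\le pC\,T(x)\le W(x)+pC\le2W(x).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Define $W$ by the stated formula. Its listed properties follow from the monotonicity of $\tau$, the bound $\tau_x(y)\ge\max(1,y/M)$, and the identity $T(x)=1+\E[\tau_x(x-S);S\le x]$.

Take $\lambda=W(x)$, $V(0)=0$ and $V(y+1)-V(y)=C\tau_x(y)$. Then $h$ is non-decreasing and $h(x)=\lambda$, so the minimum in \eqref{eq:dpe} equals $h(y\wedge x)$. The increment of the right side of \eqref{eq:dpe} from $y$ to $y+1$ is therefore
\[
C+C\,\E[\tau_x(y-S+A\ind{y<x});S\le y]=C\tau_x(y).
\]
So $V$ solves the DPE for some $\eta$, with a tie in state $x$.

At both taxes $W(t-1)$ and $W(t)$, it is optimal to accept exactly in the states $y<t$. Linear interpolation therefore solves the DPE between them. For $\lambda<W(0)$, the function $V$ for $x=0$ still solves it, and rejection is strictly better in every state.

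Suppose that a tie occurred in state $x$ at a tax other than $W(x)$. By the monotonicity of $h$ and its piecewise linearity in $\lambda$, two consecutive thresholds would be optimal on an interval of taxes. They would then reject equally often. This is impossible: when the two queues are coupled, the higher threshold yields at least as many departures in every slot, and more with positive frequency, since $\Prob(S=0)>0$ and $0<p<1$.
\end{IEEEproof}

\section{Structural Properties of the Whittle Index}\label{sec:struct}

We need an upper bound on the index, a lower bound, and a bound on its rate of growth.

\begin{lemma}\label{lm:struct}
(a) $W(x)\lesssim C(\Theta+px^2/\sigma^2)$. Also, if $\tilde d>0$, then $T(x)\lesssim x/\tilde d+v/\tilde d^2$.

(b) For any $\tilde S$,
\[
x\le1+T(x)\bigl(\E[(S-\tilde S)\wedge x]+\tilde d^{\,+}\bigr)+4\sqrt{T(x)\Var(\tilde S-A)}.
\]

(c) Let $y\in(0,1)$, $py\le m$ and $R\ge38Cy^{-8}(1-y)^{-3}$. Then, for all $x$,
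\[
\max\{W(x+1),R\}\le y^{-6}\max\{W(x),R\}.
\]
\end{lemma}

\begin{IEEEproof}
(a) The $x$-chain started at $x$ never exceeds $x$. It cannot survive a block of $n$ slots over which $\sum(\tilde S-A)>x$. So $T(x)$ is at most $n$ divided by the probability of this event. For the first bound, use $\hat S$, $n=\lceil n_0+x^2/\sigma^2\rceil$ and Lemma \ref{lm:mom}. For the second, use $n=\lceil2x/\tilde d+8v/\tilde d^2\rceil$ and Chebyshev's inequality.

(b) Start the $x$-chain at $x$. Let $N$ be its lifetime, and let $i$ be the last slot that it begins in state $x$. No arrival is blocked after slot $i$, so
\begin{equation}\label{eq:kill}
\sum_{k=i}^{N-1}(S_k-A_k)\ge x-1.
\end{equation}
Let $\Gamma_n=\sum_{k<n}(\tilde S_k-A_k-\tilde d)$. Then
\[
x-1\le\sum_{k<N}\bigl((S_k-\tilde S_k)\wedge x\bigr)+N\tilde d^{\,+}+2\max_{n\le N}|\Gamma_n|.
\]
This is immediate if some $S_k-\tilde S_k$ in the sum exceeds $x$, and follows from \eqref{eq:kill} otherwise. Take expectations, using Wald's identities and Doob's $L^2$ inequality.

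(c) Start the $(x+1)$-chain at $x+1$ and the $x$-chain at $x$. They differ by one until the latter is killed. In that slot, the former is either killed or moves to a state no larger than the arrival indicator. Hence, for every $n$,
\begin{equation}\label{eq:rec}
T(x+1)\le T(x)+\E\tau_{x+1}(A)\le T(x)+n+\pi_nT(x+1),
\end{equation}
where $\pi_n$ is the probability that the $(x+1)$-chain, started from an independent arrival indicator $A_{-1}$, survives $n$ slots.

Let $\tilde S$ count the marks below $py/M$, and put $\zeta_k=A_{k-1}-\tilde S_k$ for $k\ge0$. Survival requires the first $n$ partial sums of the $\zeta_k$ to be non-negative. The ballot theorem \cite{takacs} states that, for i.i.d.\ integer steps not exceeding $1$, the first $n+1$ partial sums are all positive with probability $\E(\zeta_0+\dots+\zeta_n)^+/(n+1)$. Conditioning on the first step gives
\[
p\,\Prob(\tilde S=0)\,\pi_n\le p(1-y)+\sqrt{2p/n}.
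\]
Since $M\ge2$, we have $\Prob(\tilde S=0)\ge(1-y/2)^2\ge1/4$. Also,
\[
\frac{1-y}{(1-y/2)^2}=1-\frac{y^2}{(2-y)^2}\le1-y^4.
\]
So $\pi_n\le1-y^4+6/\sqrt{pn}$, which is at most $1-y^5$ for $n=\lceil36/(py^8(1-y)^2)\rceil$. For this $n$, $pC(n+1)\le(1-y)R$. By \eqref{eq:WT} and \eqref{eq:rec}, $W(x+1)\le y^{-5}(W(x)+(1-y)R)$. The result follows because $2-y\le1/y$.
\end{IEEEproof}

The cost does not depend on the order of service within a BS, so we take it to be first-come first-served.

\begin{lemma}\label{lm:charge}
Under the Whittle index policy, let $\mathcal E$ be an event determined by the state and by $I$. The users who arrive on $\mathcal E$ contribute at most $\E[\ell;\mathcal E]$ to $\JW$.
\end{lemma}

\begin{IEEEproof}
A user accepted in state $x$ has $(x-S)^+$ users ahead of it at the start of the next slot. This number then evolves as the $0$-chain, which is killed when the user leaves. Its expected holding cost is thus $C\,\E\tau_0((x-S)^+)\le W(x)/p=\ell/p$. A user arrives with probability $p$.
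\end{IEEEproof}

\section{Cost of an Arbitrary Policy}\label{sec:any}

From now on, $J$ is the cost of an arbitrary fixed policy. Choose a sequence of horizons along which the time averages of $\E X_n^j$ and $p\,\Prob(I_n=j)$ under this policy converge, say to $\bar x_j$ and $\nu_j$. Then $\sum_jC_j\bar x_j\le J$ and $\sum_j\nu_j=p$. For other processes, a bar denotes the upper limit of the time-averaged mean along this sequence.

\begin{lemma}\label{lm:any}
(a) $C_j\bar x_j\ge\nu_jW_j(0)/p$. In particular, $J\ge\min_jW_j(0)$.

(b) Suppose that $N_n,\Lambda_n\ge0$, that the pairs $(A_n,U_n)$ are i.i.d., and that $N_{n+1}\ge N_n+A_n-U_n-\Lambda_n$. Then, for every $n$,
\[
\bar N+n\bar\Lambda\ge\E\Bigl(\sum_{k<n}(A_k-U_k)\Bigr)^+.
\]

(c) Suppose further that $U_n$ is independent of $A_n$ and is a sum of independent Bernoulli variables with parameters at most $3/4$. If $\E U_n\le(1+\beta)p$ with $\beta\ge0$, and $\bar N\le z$ with $z\ge1/2$, then $\beta+\bar\Lambda/p\ge1/(260z)$.
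\end{lemma}

\begin{IEEEproof}
(a) Average the inequality $\E X_{n+1}^j\ge(1-s_j)\E X_n^j+p\,\Prob(I_n=j)$ to get $s_j\bar x_j\ge\nu_j$.

(b) For each $i$, $N_{i+n}+\sum_{k=i}^{i+n-1}\Lambda_k\ge(\sum_{k=i}^{i+n-1}(A_k-U_k))^+$. Average over $i$.

(c) Add independent Bernoulli terms to $U_n$ so that its mean is $(1+\beta)p$. Choose $n$ with $256z^2\le np\le260z^2$. The centered version $\Gamma$ of the sum in (b) has variance $w\ge np/4\ge1$, and $\E\Gamma^4\le3w^2+w\le4w^2$. By H\"older's inequality, $\E\Gamma^+=\E|\Gamma|/2\ge\sqrt w/4\ge2z$. So $z+n\bar\Lambda\ge2z-n\beta p$.
\end{IEEEproof}

\section{Cost Bounds Using One or Two BSs}\label{sec:two}

Since $\ell\le W_j(X_j)$, the queue of any one BS controls the cost of the whole network.

\begin{lemma}\label{lm:one}
For each BS $j$:

(a) $\JW\lesssim C_j(\Theta_j+\E X_j)$. Moreover, for an absolute constant $c_0$,
\[
\E[\ell;\,I\ne j,\ \ell>c_0C_jB]\lesssim C_j(1+\E X_j).
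\]

(b) If $\tilde d>0$, then $\JW\lesssim pC_jv/\tilde d^2$. In particular, $\JW\lesssim W_j(0)$ if $s_j\ge2p$.
\end{lemma}

\begin{IEEEproof}
(a) By Lemma \ref{lm:charge}, $\JW\le C_j\E X_j+\E[W_j(X_j);I\ne j]$. Apply Lemmas \ref{lm:struct}(a) and \ref{lm:queue}(b). If $c_0$ is large and $\ell>c_0C_jB$, then Lemma \ref{lm:struct}(a) gives $\ell\lesssim C_jpX_j^2/\sigma_j^2$, which yields the second bound.

(b) Apply Lemmas \ref{lm:struct}(a) and \ref{lm:queue}(a) to $\JW\le\E W_j(X_j)$. If $s_j\ge2p$, take $\tilde S=\ind{S_j\ge1}$, for which $v\le2s_j$ and $\tilde d\ge s_j/2$.
\end{IEEEproof}

In the next lemma, BS $1$ is arbitrary and $\sigma,d,\Theta$ refer to it. BS $2$ minimizes $W_j(0)$ over $j\ne1$, and $a=W_2(0)$.

\begin{lemma}\label{lm:two}
Let $k\ge1$ be an integer and $f\in(0,1]$, with $\E[S_2\wedge k]\ge fp$. Let $R=W_2(k-1)$. Then
\begin{align}
C_1\min\Bigl\{\frac{\sigma^2}{d},\ \sigma\sqrt{\frac{R}{pC_1}}\Bigr\}&\lesssim\frac RaJ+C_1\Theta,\label{eq:two1}\\
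\JW&\lesssim\frac RaJ+C_1\Bigl(\frac\Theta f+k\Bigr).\label{eq:two2}
\end{align}
\end{lemma}

\begin{IEEEproof}
If $\mu_1>3p/2$, then $\sigma^2/d\lesssim\Theta$, and both claims follow from Lemmas \ref{lm:queue}(a) and \ref{lm:one}(a). So assume that $\hat S_1=S_1$.

Let $n=\lfloor\min\{\sigma^2/(400d^2),R/(pC_1)\}\rfloor$. The left side of \eqref{eq:two1} is $\lesssim C_1\sigma\sqrt{n+1}$, which is $\lesssim C_1\Theta$ if $n<n_0$. If $n\ge n_0$, use Lemma \ref{lm:any}(b) with $N=X^1$, $U=S^1$ and $\Lambda=A\ind{I\ne1}$. By Lemma \ref{lm:mom},
\[
\bar x_1+n(p-\nu_1)\ge\sigma\sqrt n/10-nd\ge\sigma\sqrt n/20.
\]
By Lemma \ref{lm:any}(a), $C_1\bar x_1+a(p-\nu_1)/p\le J$. Since $C_1n\le R/p$ and $R\ge a$, we get $C_1\sigma\sqrt n\le20RJ/a$. This proves \eqref{eq:two1}.

Let $k'=\lceil2(p+\E S_1^2)/(fp)\rceil\lesssim\Theta/f$ and $R'=\max\{R,W_1(k')\}$. Let $t_j=\min\{x:W_j(x)>R'\}$, so that $t_1>k'$ and $t_2\ge k$. Let $\psi$ vanish up to $t_1-k'$, with $\psi'$ rising linearly from $0$ to $1$ on $[t_1-k',t_1]$ and equal to $1$ afterwards. Put
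\[
\Psi=\psi(X_1)+\tfrac12(X_2-t_2+k)^+.
\]
Let $\bar S$ be $S_2\wedge k$ times an independent Bernoulli variable, chosen so that $\E\bar S=fp$. As $\psi$ vanishes on $(-\infty,1]$, the increment of $\Psi$ is at most
\[
\xi=\psi(X_1-S_1+A\ind{I=1})-\psi(X_1)+\tfrac12A\ind{I=2}-\tfrac12\bar S\ind{X_2\ge t_2}.
\]
We have $\E\xi^2\lesssim\sigma^2+kfp$ and, by Taylor's theorem,
\[
\E[\xi\mid X,I]\le-p\psi'(X_1)\ind{I\ne1}+\frac{fp}4+\frac p2\ind{I=2}-\frac{fp}2\ind{X_2\ge t_2}.
\]
If $X_1\ge t_1$ and $X_2<t_2$, then $I\ne1$. If $X_1<t_1$ and $X_2\ge t_2$, then $I\ne2$. In these two situations, and also when $X_1\ge t_1$ and $X_2\ge t_2$, the right side is at most $-fp/4$. In the remaining situation, $\Psi\le k+k'$. The zero drift of $((\Psi-k-k')^+)^2$ now gives $\frac{fp}2\E(\Psi-k-k')^+\le\E\xi^2$. Since $X_1\le t_1+\Psi$,
\begin{equation}\label{eq:X1}
\E X_1\lesssim t_1+\Theta/f+k.
\end{equation}

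Let $T=T_1(t_1-1)\le2R'/(pC_1)$. By Lemma \ref{lm:struct}(b), $t_1\le2+dT+4\sigma\sqrt T$. If $\sigma\sqrt T\le\sigma^2/d$, then $dT\le\sigma\sqrt T$, and we use \eqref{eq:X1}. Otherwise we use Lemma \ref{lm:queue}(a). Either way,
\[
\E X_1\lesssim\min\{\sigma^2/d,\ \sigma\sqrt T\}+\Theta/f+k.
\]
By Lemma \ref{lm:struct}(a) applied to $W_1(k')$, we have $\sigma\sqrt T\lesssim\sigma\sqrt{R/(pC_1)}+\Theta/f$. Now \eqref{eq:two1} and Lemma \ref{lm:one}(a) give \eqref{eq:two2}.
\end{IEEEproof}

\begin{lemma}\label{lm:crude}
Suppose that $\min_jC_j=1$. Then:

(a) $\JW\lesssim(J+C_j\Theta_j)^3$ for every $j$.

(b) $\JW\lesssim(1+B/w)J+Bw$ for every $w\ge1$.
\end{lemma}

\begin{IEEEproof}
(a) Use Lemma \ref{lm:two} with $j$ as BS $1$, $k=1$ and $f=1\wedge(s_2/p)$, so that $R=a$. If the minimum in \eqref{eq:two1} is its first term, then Lemmas \ref{lm:queue}(a) and \ref{lm:one}(a) give $\JW\lesssim J+C_1\Theta$. Otherwise $\sqrt a\lesssim J+C_1\Theta$, because $\sigma^2\gtrsim p$ and $C_1\ge1$. Since $1/f\le1+a$, the claim then follows from \eqref{eq:two2}.

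(b) Choose BS $1$ with $C_1=1$. If $s_2\ge p/w$, use \eqref{eq:two2} with $k=1$ and $f=1/w$. Otherwise take $k=\lceil\hat m_2\rceil\lesssim B$. By \eqref{eq:bin}, we may take $f=1/2$. By Lemmas \ref{lm:mom} and \ref{lm:struct}(a), $R\lesssim C_2B$, so $R/a\lesssim Bs_2/p\le B/w$.
\end{IEEEproof}

\section{Upper Bound on the Worst-Case Ratio}\label{sec:upper}

The preceding bounds will suffice unless
\begin{equation}\label{eq:star}
C_1=\min_jC_j=1,\qquad \tfrac12\le J\le L^4,\qquad \JW>B^{9/10},
\end{equation}
and $B$ exceeds a large absolute constant. These assumptions are in force in Lemmas \ref{lm:pool}--\ref{lm:hard}. Put $\epsilon=1/(2000J)$ and $H=L^9$, and call BS $j$ \emph{cheap} if $C_j\le H$. We first show that a few cheap BSs can carry the arrivals even while jammed.

\begin{lemma}\label{lm:pool}
Every cheap BS has $\delta_j\le pB^{-1/4}$ and $m_j\le(1+\epsilon)p$. There are a set $G$ of at most $3H$ cheap BSs and numbers $y_j\in[1/(3H),1-\epsilon]$, $j\in G$, such that $py_j\le m_j$ and $\sum_{j\in G}y_j=1+\epsilon$.
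\end{lemma}

\begin{IEEEproof}
Let $j$ be cheap. If $\delta_j>pB^{-1/4}$, then Lemma \ref{lm:crude}(a) gives $\JW\lesssim H^3B^{3/4}$. If $m_j>(1+\epsilon)p$, then Lemma \ref{lm:one}(b), with $\tilde S$ binomial of mean $(1+\epsilon)p$, gives $\JW\lesssim H/\epsilon^2$. Both conclusions contradict \eqref{eq:star}.

Let $G_0$ be the set of cheap BSs with $m_j\ge p/H$. Every $j\notin G_0$ has $W_j(0)=pC_j/s_j\ge H/2$. If $j$ is cheap, this holds because $s_j\le m_j+\delta_j\le2p/H$. If $j$ is not cheap, it is immediate when $s_j\le2p$, and follows from Lemma \ref{lm:one}(b) and \eqref{eq:star} when $s_j>2p$. By Lemma \ref{lm:any}(a), $\sum_{j\notin G_0}\nu_j\le2pJ/H$.

Let $N$ be the number of users in $G_0$ under the policy of cost $J$, and let $U$ be the total number of marks below $r_j$ at the BSs $j\in G_0$. The recursion in Lemma \ref{lm:any}(b) holds with
\[
\Lambda_n=A_n\ind{I_n\notin G_0}+\sum_{j\in G_0}X_n^j\ind{j\text{ is clear in slot }n}.
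\]
Here $\bar N\le J$ and $\bar\Lambda\le2pJ/H+pB^{-1/4}J\le3pJ/H$. If $\sum_{G_0}m_j\le(1+4\epsilon)p$, then Lemma \ref{lm:any}(c) gives $1/500+3J^2/H\ge1/260$, which is false for large $L$.

Hence there is a minimal subset $G\subseteq G_0$ with $\sum_Gm_j>(1+4\epsilon)p$. By minimality, this sum is at most $3p$, so $|G|\le3H$. Take $y_j=(1+\epsilon)m_j/\sum_Gm_i$, and note that $(1+\epsilon)^2/(1+4\epsilon)\le1-\epsilon$.
\end{IEEEproof}

We now construct a Lyapunov function which shows that the Whittle index policy wastes little of this capacity. Let $G^+=G\cup\{1\}$, with $y_1=0$ if $1\notin G$. For $j\in G^+$, let $\tilde S_j$ count the marks below $py_j/M$, and put
\[
t_j=\min\{x:W_j(x)>B^{1/5}\},\qquad Y_j=(X_j-t_j)^+,\qquad Y=\sum_{j\in G^+}Y_j.
\]
For $j\in G$, put
\[
u_j(x)=\Bigl(\frac{20\ln W_j(x)}{L}-1\Bigr)^+,\qquad g_j=u_j\wedge1,\qquad b_j=\ln\frac1{y_j},\qquad \Delta_j=\frac{120b_j}{L}\le1,
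\]
with $u_j(x)=0$ for $x<0$. By \eqref{eq:bin}, $W_j(0)\le6H^2$, so $u_j(0)=0$. By Lemma \ref{lm:struct}(c) with $R=B^{1/20}$,
\begin{equation}\label{eq:lip}
0\le u_j(x+1)-u_j(x)\le\Delta_j\quad\text{for all integers }x.
\end{equation}
Note that $t_j$ is the first point at which $u_j>3$. Let $\theta=1-\max_Gy_j\ge\epsilon$ and $z_0=L/(240\theta)$, and define
\[
Z=\sum_{j\in G}\ \sum_{X_j\le x<t_j}g_j(x),\qquad \phi(z)=\frac{z_0}3\bigl((1-z/z_0)^+\bigr)^3,\qquad \Phi=Y+\phi(Z).
\]
Think of the users at BS $j$ as occupying the positions $0,\dots,X_j-1$. Then $Z$ is a weighted count of the vacant positions below the thresholds. Adding a user at $j\in G^+$ raises $\Phi$ by an amount in $[0,1]$, and by exactly $1$ if $X_j\ge t_j$.

Let $\xi$ be the increment that $\Phi$ would have in a slot if the capacities were $\tilde S_j$ instead of $S_j$. Then $|\xi|\le A+\sum_j\tilde S_j$, and $\E(A+\sum_j\tilde S_j)^2\lesssim p$. Let $\chi=A\ind{I\notin G^+,\ \ell>B^{1/5}}$.

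\begin{lemma}\label{lm:drift}
There is a number $\gamma$, with $L^{-6}\lesssim\gamma\lesssim J/L^2$ and $\gamma\le\theta/64$, such that $\E[\xi+\chi\mid X,I]\le\gamma p$ in every state.
\end{lemma}

\begin{IEEEproof}
Let $g_*=\min_Gg_j(X_j)$, $\kappa=-\phi'(Z)\in[0,1]$, and
\[
D=\sum_{j\in G}\sum_{k=1}^{\tilde S_j}g_j(X_j-k)=D_1+D_2,
\]
where $D_1$ collects the terms with $X_j-k\ge t_j$. Service lowers $Y$ by $D_1$ and raises $Z$ by $D_2$.

If $Z>0$, then $\ell\le B^{1/5}$. So $\chi=0$, and an arrival does not raise $Y$. It lowers $Z$ by at most $g_*$, because $g_j(X_j)$ is the same non-decreasing function of $W_j(X_j)$ for all $j\in G$. Thus $\xi\le-D_1+\phi(Z+D_2-Ag_*)-\phi(Z)$. If $Z=0$, then $\kappa=g_*=1$ and $\xi+\chi\le A-D_1+\phi(D_2)-\phi(0)$. In both situations, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\xi+\chi\le\kappa(Ag_*-D)+\frac1{z_0}\Bigl(\sqrt\kappa+\frac1{z_0}\Bigr)\Bigl(A+\sum_j\tilde S_j\Bigr)^2.
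\end{equation}

We bound $\E[D\mid X]$ when $\kappa>0$, that is, when $Z<z_0$. Call $j\in G$ \emph{low} if $u_j(X_j)\le2$. By \eqref{eq:lip}, a low BS has at least $1/\Delta_j$ vacant positions of weight one below $t_j$. Hence
\begin{equation}\label{eq:low}
\sum_{\rm low}\frac1{b_j}\le\frac{120Z}L<\frac1{2\theta}.
\end{equation}
If $\theta<1/2$, the BS with the largest $y_j$ has $b_j\le2\theta$, so it is not low. If $\theta\ge1/2$, then $y_jb_j\le1/e$ gives $\sum_{\rm low}y_j<1/e$. Either way, the $y_j$ of the low BSs sum to at most $2\theta$, and those of the others sum to at least $1/2$. The others have $g_j(X_j)=1$, so
\[
\sum_{j\in G}y_jg_j(X_j)\ge(1+\epsilon)g_*+\tfrac12(1-g_*)\ge g_*+\epsilon.
\]
The difference $g_j(X_j)-g_j(X_j-k)$ is at most $k\Delta_j$ for a low BS, and at most $(k\Delta_j-1)^+\le(k-1)\Delta_j$ for any other. Since $\E[\tilde S_j(\tilde S_j-1)]\le py_j^2$,
\[
\E[D\mid X]\ge p(g_*+\epsilon)-\frac{120p}L\Bigl(\sum_{j\in G}y_j^2b_j+\sum_{\rm low}y_jb_j\Bigr).
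\]
The first sum is at most $\sum_Gy_j(1-y_j)\le3\theta$. The second is at most $2\theta\ln(3H)$. By the Cauchy--Schwarz inequality, the bound $y_jb_j^3\le2$, and \eqref{eq:low}, it is also at most
\[
\Bigl(\sum_{\rm low}y_j\Bigr)^{1/2}\Bigl(\sum_{\rm low}\frac2{b_j}\Bigr)^{1/2}\le\sqrt2.
\]
So $\E[D\mid X]\ge p(g_*+\epsilon-c\omega)$, where $\omega=\min\{1,\theta\ln L\}/L$.

Since $1/z_0\lesssim\omega$, inequality \eqref{eq:taylor} gives, in every state,
\[
\E[\xi+\chi\mid X,I]\le p\bigl(-\epsilon\kappa+c\omega\sqrt\kappa+c\omega^2\bigr)\lesssim p\min\{\omega,\ \omega^2/\epsilon\}.
\]
Let $\gamma$ be the resulting constant multiple of this minimum. Its stated properties follow from $\epsilon/L\le\omega\le1/L$ and $\omega\le\theta\ln L/L$.
\end{IEEEproof}

\begin{lemma}\label{lm:hard}
Under \eqref{eq:star}, $\JW\lesssim JB/L^2$.
\end{lemma}

\begin{IEEEproof}
For $j\in G^+$, let $e_j(x)=\E[(S_j-\tilde S_j)\wedge x]$. The variable $S_j-\tilde S_j$ has mean at least $\theta p$, and it is binomial given the jamming state. Apply \eqref{eq:bin}, distinguishing whether or not its mean in a clear slot exceeds $x$. This gives
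\begin{equation}\label{eq:e}
e_j(x)\ge\tfrac12\min\{\theta p,\ x/B\}.
\end{equation}
The actual increment of $\Phi$ is at most $\xi-F$, where
\[
F=\sum_{j\in G^+}\bigl((S_j-\tilde S_j)\wedge Y_j\bigr)\ind{\tilde S_j=0}\le\Phi.
\]
We have $\Prob(\tilde S_j=0)\ge1/4$, and conditioning on $\tilde S_j=0$ makes $S_j-\tilde S_j$ stochastically larger. So $\E[F\mid X]\ge\frac14\sum_je_j(Y_j)$. The zero drift of $\Phi$ and Lemma \ref{lm:drift} give
\begin{equation}\label{eq:first}
\Prob(I\notin G^+,\ \ell>B^{1/5})\le\gamma,\qquad\sum_{j\in G^+}\E e_j(Y_j)\le4\gamma p.
\end{equation}

Next, $(\xi-F)^2\le3\xi^2+\frac32F^2$ and $F\le\Phi$, so the increment of $\Phi^2$ is at most $2\Phi\xi+3\xi^2-\Phi F/2$. If $Y\ge64\gamma B$, then \eqref{eq:e} and $\gamma\le\theta/64$ give $\E[F\mid X]\ge8\gamma p$. Since $Y\le\Phi\le Y+z_0$, zero drift yields
\[
4\gamma p(\E Y-64\gamma B)\le2\gamma p(\E Y+z_0)+cp.
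\]
Hence $\E Y\lesssim\gamma B+z_0+1/\gamma\lesssim\gamma B+L^6$.

To bound $t_j$ for $j\in G^+$, suppose that $t_j\ge1$ and apply Lemma \ref{lm:struct}(b) with $\tilde S=0$ at $x=t_j-1$. Here $T_j(x)\le2B^{1/5}/p$, and $\E[S_j\wedge x]\le2p+pB^{-1/4}x$ by Lemma \ref{lm:pool}. So $x\le cB^{1/5}+2B^{-1/20}x$. Therefore
\begin{equation}\label{eq:t}
t_j\lesssim B^{1/5},\qquad \E X_1\le t_1+\E Y\lesssim\gamma B+B^{1/5}.
\end{equation}

We now divide the users into three groups, according to $I$ and $\ell$ in the slot of their arrival.

\setcounter{case}{0}
\begin{case}
$I=1$ or $\ell>c_0B$.
\end{case}
By Lemmas \ref{lm:charge} and \ref{lm:one}(a), these users contribute $\lesssim1+\E X_1\lesssim\gamma B+B^{1/5}$.

\begin{case}
$I\notin G^+$ and $\ell\le c_0B$.
\end{case}
By Lemma \ref{lm:charge} and \eqref{eq:first}, these users contribute at most $B^{1/5}+c_0\gamma B$.

\begin{case}
$I\in G\setminus\{1\}$ and $\ell\le c_0B$.
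\end{case}
Let $t_j'=\min\{x:W_j(x)>c_0B\}$. At most $X_j\wedge t_j'$ such users are present at BS $j$. Put $x=(X_j\wedge t_j')-1$. If $x\ge2t_j$, then $Y_j\ge x/2$, so $e_j(x)\le2e_j(Y_j)$. Also, $T_j(x)\le2c_0B/(pC_j)$. Lemma \ref{lm:struct}(b) with $\tilde S_j$ then gives
\[
C_j(X_j\wedge t_j')\lesssim Be_j(Y_j)/p+H\sqrt B.
\]
By \eqref{eq:t}, this also holds if $x<2t_j$. Summing over $G$ and using \eqref{eq:first}, we see that these users contribute $\lesssim\gamma B+H^2\sqrt B$.

In total, $\JW\lesssim\gamma B+H^2\sqrt B\lesssim JB/L^2$.
\end{IEEEproof}

\begin{theorem}\label{th:upper}
There is an absolute constant $c$ such that, for every $q\in(0,1)$ and every network in $\mathcal N(q)$,
\[
\JW\le\frac{cB}{\ln^2(1+B)}\,J^*.
\]
\end{theorem}

\begin{IEEEproof}
Scale the costs so that $\min_jC_j=1$, and let $J$ be the cost of any policy. The function $B/\ln^2(1+B)$ is bounded away from zero.

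If $J<1/2$, then by Lemma \ref{lm:any}(a) some BS has $pC_j/s_j=W_j(0)\le J$. This BS has $s_j>2p$, and Lemma \ref{lm:one}(b) gives $\JW\lesssim J$.

Now let $J\ge1/2$. If $B$ is below the absolute constant required in this section, use Lemma \ref{lm:crude}(b) with $w=1$. For larger $B$, use the same lemma with $w=L^2$ if $J>L^4$. If $J\le L^4$, then either $\JW\le B^{9/10}\lesssim JB/L^2$, or Lemma \ref{lm:hard} applies. Take the infimum over policies.
\end{IEEEproof}

\section{Tightness and the Effect of Additional Jamming}\label{sec:lower}

Let $B$ be large, and put $t=\lceil8L\rceil+1$ and $\beta=1/(1040t)$. Consider three independently jammed BSs with $p=1/2$, any integer $M\ge B$, $C_j=r_j'=1$ for all $j$, and
\begin{equation}\label{eq:ex}
q_1=q_2=1-\frac1B,\quad m_1=m_2=\frac{1+\beta}4,\qquad q_3=1-\frac{20}B,\quad r_3=0.
\end{equation}
Every $\mu_j$ is at least $M/B$. So this network belongs to $\mathcal N(q)$, and its load $p/\min_j\mu_j$ tends to zero as $M$ grows. By Little's law, its cost is $p$ times the average delay in slots.

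\begin{theorem}\label{th:lower}
For all sufficiently large $B$ and all $M\ge B$, the network \eqref{eq:ex} has $\JW\gtrsim B/L$ and $J^*\lesssim L$. Consequently, \eqref{eq:main} holds over $\mathcal N(q)$ for all $q\in(0,1)$.
\end{theorem}

\begin{IEEEproof}
For $j=1,2$, let $\tilde S_j$ count the marks below $r_j$. Send each user to BS $1$ or BS $2$ by a fair coin toss. The argument of Lemma \ref{lm:queue}(a), with arrival probability $1/4$, gives $J^*\lesssim1/\beta\lesssim L$.

For $x<M$, the $x$-chain of BS $3$ is killed exactly in the first clear slot, so $W_3(x)=pB/20$. Now start the $t$-chain of BS $1$ at $t$. With probability at least $3/4$, the first $\lfloor B/4\rfloor$ slots are all jammed. By \eqref{eq:kill}, the chain can then be killed in these slots only if $\sum(\tilde S_1-A)\ge8L$ over some interval of them. Since
\[
\E e^{(\tilde S_1-A)/4}\le\exp\bigl(0.3(e^{1/4}-1)\bigr)\,\frac{1+e^{-1/4}}2<1,
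\]
each of the at most $B^2/16$ intervals has this property with probability at most $B^{-2}$. So $T_1(t)\ge B/8$, and $W_1(t)=W_2(t)\ge pB/16$ by \eqref{eq:WT}. Thus, while $X_3<M$, the policy selects $j\in\{1,2\}$ only if $X_j<t$.

Apply Lemma \ref{lm:any} to the Whittle index policy itself, with $N=(X_1\wedge t)+(X_2\wedge t)$, $U=\tilde S_1+\tilde S_2$, and
\[
\Lambda=A\ind{I=3\text{ or }X_3\ge M}+t\,\ind{1\text{ is clear}}+t\,\ind{2\text{ is clear}}.
\]
Part (c), with $z=2t$, gives $\bar\Lambda\ge1/(2080t)$. Part (a) gives $\nu_3\le20\JW/B$, and Markov's inequality gives $\Prob(X_3\ge M)\le\JW/B$. Hence
\[
\frac1{2080t}\le\frac{21\JW+2t}B,
\]
and $\JW\gtrsim B/L$. For bounded $B$, the lower bound in \eqref{eq:main} follows from $\JW\ge J^*$. The upper bound is Theorem \ref{th:upper}.
\end{IEEEproof}

Say that one network is \emph{more jammed} than another if they differ only in their jamming patterns, and these can be coupled so that every channel jammed in the latter is also jammed in the former.

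\begin{theorem}\label{th:paradox}
Passing from a network in $\mathcal N(q)$ to a more jammed network in $\mathcal N(q)$ divides $\JW$ by at most $cB/\ln^2(1+B)$. This order is attained: if $B$ is large and $M$ is large enough in terms of $B$, then raising $q_3$ to $1-1/B$ in \eqref{eq:ex} takes the cost from $\JW\gtrsim B/L$ to $\JW\lesssim L$.
\end{theorem}

\begin{IEEEproof}
A controller of the less jammed network can simulate the more jammed one and copy the decisions of its Whittle index policy. By \eqref{eq:dyn}, its real queues are never longer than the simulated ones. The first claim therefore follows from Theorem \ref{th:upper}.

After $q_3$ is raised, $W_3(x)\ge pB$ for all $x$. For $x<M$, the $x$-chain of BS $1$ is killed in the first clear slot at the latest, and earlier with positive probability. So $W_1(x)<pB$ for $x<M$. Also, $W_1=W_2$ is strictly increasing. Indeed, in the coupling behind Lemma \ref{lm:index}, the lifetime for $x+1$ exceeds that for $x$ when there are no arrivals and the successive capacities are $0,1,1,\dots,1$.

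Hence a user sent to BS $1$ or BS $2$ joins a shorter of these two queues. The drift of $X_1^2+X_2^2$ is then at most
\[
2p\min(X_1,X_2)-2m_1(X_1+X_2)+c\le-\tfrac\beta2(X_1+X_2)+c,
\]
so $\E[X_1+X_2]\lesssim L$.

A user is sent to BS $3$ only if $X_1\ge M$. By Lemma \ref{lm:charge}, such users contribute at most $\E[W_1(X_1);X_1\ge M]$. Now $S_1\ge\lceil B\rceil\ind{1\text{ is clear}}$, and the right side has mean greater than $p$ and a law that does not depend on $M$. So, uniformly in $M$, $W_1$ grows at most linearly by Lemma \ref{lm:struct}(a), and $X_1$ is stochastically dominated by an integrable variable. The contribution of BS $3$ thus tends to zero as $M\to\infty$.
\end{IEEEproof}

\section{Conclusions and Future Work}\label{sec:concl}

For the model of \cite{chine}, with at least two mini-slots and under condition \eqref{eq:stab}, we showed that the worst-case ratio of the cost of the Whittle index policy to the optimal cost has order $B/\ln^2(1+B)$, where $B=1/(1-q)$. Moderate jamming leaves the policy within a constant factor of optimal. Heavy jamming can make it lose almost a factor of $B$, and an attacker who jams still more may then help it. It remains open whether another index, computed from the parameters of one BS at a time, has a ratio that stays bounded as $q\uparrow1$. Good explicit constants for moderate jamming, and the order of the ratio for two BSs, are also not determined here.

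\begin{thebibliography}{99}
\bibitem{chine} P. N. Chine, S. Jagtiani, M. R. Nalavade, and G. S. Kasbekar, ``User association in the presence of jamming in wireless networks using the Whittle index,'' arXiv:2507.04968, 2025.
\bibitem{whittle} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol. 25A, 1988.
\bibitem{review} J. Ni\~no-Mora, ``Markovian restless bandits and index policies: A review,'' \emph{Mathematics}, vol. 11, art. 1639, 2023.
\bibitem{ninomora} J. Ni\~no-Mora, ``Dynamic allocation indices for restless projects and queueing admission control: A polyhedral approach,'' \emph{Math. Program.}, vol. 93, 2002.
\bibitem{argon} N. T. Argon, L. Ding, K. D. Glazebrook, and S. Ziya, ``Dynamic routing of customers with general delay costs in a multiserver queuing system,'' \emph{Probab. Eng. Inf. Sci.}, vol. 23, 2009.
\bibitem{unreliable} K. D. Glazebrook and C. Kirkbride, ``Dynamic routing to heterogeneous collections of unreliable servers,'' \emph{Queueing Syst.}, vol. 55, 2007.
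\bibitem{borkar} V. S. Borkar and S. Pattathil, ``Whittle indexability in egalitarian processor sharing systems,'' \emph{Ann. Oper. Res.}, vol. 317, 2022.
\bibitem{ayesta} U. Ayesta, M. K. Gupta, and I. M. Verloop, ``Load balancing with heterogeneous schedulers,'' arXiv:1810.07782, 2018.
\bibitem{weber} R. R. Weber and G. Weiss, ``On an index policy for restless bandits,'' \emph{J. Appl. Probab.}, vol. 27, 1990.
\bibitem{verloop} I. M. Verloop, ``Asymptotically optimal priority policies for indexable and nonindexable restless bandits,'' \emph{Ann. Appl. Probab.}, vol. 26, 2016.
\bibitem{guha} S. Guha, K. Munagala, and P. Shi, ``Approximation algorithms for restless bandit problems,'' \emph{J. ACM}, vol. 58, 2010.
\bibitem{cohen} J. E. Cohen and F. P. Kelly, ``A paradox of congestion in a queuing network,'' \emph{J. Appl. Probab.}, vol. 27, 1990.
\bibitem{dinitz} M. Dinitz and M. Parter, ``Braess's paradox in wireless networks: The danger of improved technology,'' arXiv:1308.0173, 2013.
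\bibitem{singh} S. K. Singh, V. S. Borkar, and G. S. Kasbekar, ``User association in dense mmWave networks as restless bandits,'' \emph{IEEE Trans. Veh. Technol.}, vol. 71, 2022.
\bibitem{nalavade} M. R. Nalavade, G. S. Kasbekar, and V. S. Borkar, ``Whittle index based user association in dense millimeter wave networks,'' arXiv:2403.09279, 2024.
\bibitem{hassin} R. Hassin, ``On the optimality of first come last served queues,'' \emph{Econometrica}, vol. 53, 1985.
\bibitem{kingman} J. F. C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol. 49, 1962.
\bibitem{eryilmaz} A. Eryilmaz and R. Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Syst.}, vol. 72, 2012.
\bibitem{takacs} L. Tak\'acs, \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley, 1967.
\end{thebibliography}

\end{document}
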